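# The active edge hypothesis for vertex cover: planar graphs and Möbius ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which minor-closed classes of graphs satisfy the active edge hypothesis of Han, Punnen and Ye, a condition on basic solutions of the vertex cover relaxation with odd cycle inequalities. We prove that it holds for every planar graph with at least one edge. On such a graph, every basic solution has a coordinate of value at least $\frac23$, and has either a coordinate equal to $1$ or an edge whose two values add up to at least $\frac54$. Both constants are best possible. We then show that a minor-closed class satisfies the hypothesis with its threshold $\frac43$ relaxed to some constant above $1$ if and only if the class omits a Möbius ladder. The same condition characterizes the minor-closed classes on which basic solutions stay bounded away from the all-halves vector.

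## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with at least one edge. The *vertex cover problem* asks for a smallest set of vertices meeting all edges of $G$. Its relaxation by edge and odd cycle inequalities is

$$
(\mathrm{ELP})\qquad
\begin{array}{lll}
\min & \sum_{i\in V}x_i\\
\text{s.t.} & x_i+x_j\ge 1, & ij\in E,\\
& \sum_{i\in C}x_i\ge (|C|+1)/2, & C\text{ an odd cycle of }G,\\
& x_i\ge 0, & i\in V.
\end{array}
$$

We abbreviate basic feasible solution to BFS. An edge $ij$ is *active* for $x$ if $x_i+x_j=1$, and *over-active* if $x_i+x_j\ge\frac43$.

Without the odd cycle inequalities, every BFS is half-integral [13]. With them, half-integrality is lost, and so is persistency [15], while the integrality gap remains $2$ [1]. Much of the work on this polyhedron, beginning with Chvátal [5], concerns the *t-perfect* graphs, for which every BFS is integral. Graphs with no $K_4$ minor are t-perfect [3]. Planar graphs need not be.

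Han, Punnen and Ye [10] proposed a much weaker property than integrality. Their *active edge hypothesis* holds for $G$ if $G$ has a triangle, or if every optimal BFS has an active edge, an over-active edge or a coordinate equal to $1$. They obtain a $\frac32$-approximation whenever the hypothesis holds for all graphs met by their algorithm. They verify it for graphs with fewer than $|V|$ linearly independent chordless odd cycles, and exhibit graphs on 25 vertices where it fails. The hypothesis is an extreme point property of the kind used in iterative rounding, as in Jain's theorem on network design [12] and a recent result on feedback vertex sets [4].

We ask where such a property holds for topological reasons. In Section 2 we prove the hypothesis for planar graphs, together with the sharp bounds $\frac23$ and $\frac54$ stated in the abstract.

Section 3 treats all minor-closed classes. The *Möbius ladder* $M_k$ is a cycle on $2k$ vertices together with its $k$ long diagonals. We show that for every $k\ge 3$ there is an $\varepsilon_k>0$ such that every BFS on a graph with no $M_k$ minor has a coordinate equal to $1$ or an edge with $x_i+x_j\ge1+\varepsilon_k$. On the Möbius ladders themselves no constant works. Their failure to be t-perfect for even $k$ is known [16]. What is new is that they are the only obstruction to a bound of this kind.

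We borrow several tools. Uncrossing of tight constraints is used as in [12], and odd cycles of plane graphs were uncrossed in [8]. Edge slacks are used as coordinates in [6]. Section 3 relies on structural results of Norin and Thomas [14] and of Huynh et al. [11]. The additional ingredient is a family of perturbations, called waves below, that preserve many tied shortest paths at once.

Isolated vertices have value $0$ in every BFS, so we assume that $G$ has none.

## 2 Planar Graphs

We start by contracting the active edges. The result is described by the following object.

**Networks:** A *network* $N$ is a nonempty loopless multigraph with a vector $h\in\mathbb R^{V(N)}$ and, for each edge $e=uv$, a linear form $\ell_e(z)=\pm z_u\pm z_v$. The edge is *odd* if the two signs agree, and *even* otherwise. A walk or edge set is *odd* if it has an odd number of odd edges. For a walk $P$, let $\ell_P$ be the sum of the forms of its edges, and call $\ell_P(h)$ its *length*.

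We require every edge to have positive length and every odd cycle to have length at least $1$. Odd closed walks then have length at least $1$, with equality only for cycles. An odd cycle of length $1$ is *tight*. A *flex* is a vector $z$ with $\ell_C(z)=0$ for all tight cycles $C$. The network is *rigid* if its only flex is $0$.

**Lemma 1.** *Let $x$ be a BFS with no coordinate equal to $1$. Contracting the active edges of $G$ gives a rigid network. Its edge lengths are the slacks $x_i+x_j-1$ of the other edges, and each $|h_v|$ is one of the numbers $|x_i-\frac12|$. If no edge is active, the network is $G$ with all edges odd.*

**Proof.** A coordinate greater than $1$ would occur in no tight constraint. So all coordinates are less than $1$, and by the edge inequalities they are all positive.

An odd cycle inequality says that the slacks along the cycle sum to at least $1$. Hence the active edges form a bipartite spanning subgraph. Colour it properly by signs $s_i=\pm1$, taking $s_i=1$ on its isolated vertices, and let $[i]$ be the component of $i$. Put
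$$h_{[i]}=s_i(x_i-\tfrac12),\qquad \ell_{ij}(z)=s_iz_{[i]}+s_jz_{[j]}\quad\text{for inactive edges } ij.$$
Then $h$ is well defined and $\ell_{ij}(h)=x_i+x_j-1\in(0,1)$. There are no loops, since an edge inside a component has slack $0$ or closes an odd cycle with active edges.

The parity of a closed walk of $G$ is the parity of its number of edges with $s_i=s_j$. So odd cycles of $N$ lift to odd closed walks of $G$ and have length at least $1$. Likewise, tight cycles of $G$ contract to tight cycles of $N$. If $z$ is a flex, then $(s_iz_{[i]})_{i\in V}$ is orthogonal to all constraints tight at $x$. Thus $z=0$. ∎

Rigidity survives deleting the edges that lie on no tight cycle and passing to a component. We call the result *reduced*. Every vertex and edge of a reduced rigid network lies on a tight cycle.

**Lemma 2.** *The following hold in any network.*

*(a) An arc of a tight cycle is shortest among the walks with the same ends and parity. If its length is at most $\frac12$, it is a shortest path.*

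*(b) If all edges are shorter than $\frac12$, the vertices within distance $\frac14$ of a given vertex induce no odd cycle.*

**Proof.** (a) A shorter walk would form an odd closed walk of length less than $1$ with one of the two arcs of the cycle.

(b) Join each vertex to the centre by a shortest path. Each edge then closes a walk of length less than $1$, which must be even. Summing over the edges of a cycle shows that the cycle is even. ∎

**Waves:** *Switching* at $v$ negates $h_v$, the variable $z_v$, and its sign in every form. It preserves lengths and the parities of closed walks. A connected subgraph $H$ with no odd cycle can be switched so that all its edges are even. Then $\ell_{uv}(z)=z_u-z_v$, where $h_u>h_v$.

Suppose this has been done, and let $\pi$ be a real function on $V(H)$. A path is *rising* if $\pi$ increases along each of its edges by the length of that edge. Put $\xi=\pi+h$ and $\zeta=\pi-h$. A *wave* for $\pi$ is a vector
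$$z_v=\varphi(\xi_v)-\psi(\zeta_v),\tag{1}$$
where $\varphi,\psi:\mathbb R\to\mathbb R$ are arbitrary functions. We also write $\mu_v=\varphi(\xi_v)+\psi(\zeta_v)$. Waves form a linear space. This space is unaffected by switching all of $H$, or by replacing $\pi$ with a constant minus $\pi$.

**Lemma 3.** *Let $P$ be a rising path from $a$ to $b$. Each edge of $P$ increases one of $\xi,\zeta$ by twice its length and leaves the other unchanged. Every wave satisfies $\ell_P(z)=\mu_b-\mu_a$. Every vector on $V(P)$ is the restriction of a wave.*

**Proof.** Consider a step from $u$ to $v$. If $h_v>h_u$, then $\zeta_u=\zeta_v$ and $\ell_{uv}(z)=z_v-z_u=\mu_v-\mu_u$. If $h_v<h_u$, then $\xi_u=\xi_v$ and $\ell_{uv}(z)=z_u-z_v=\mu_v-\mu_u$. This proves the first two assertions.

Given any $z$ on $P$, define $\mu$ by $\mu_a=0$ and $\mu_v-\mu_u=\ell_{uv}(z)$. Then $\mu+z$ is constant on each subpath where $\xi$ is constant. As $\xi$ is monotone, $(\mu+z)/2$ is a function of $\xi$. Similarly $(\mu-z)/2$ is a function of $\zeta$. This gives (1). ∎

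**Faces:** Let $N$ be a network drawn on the sphere in which every vertex and edge lies on a tight cycle. A face $f$ with $|f|$ boundary edges has *charge* $c(f)=|f|/2-1\ge0$. Euler's formula gives
$$|V(N)|\ge2+\sum_f c(f).\tag{2}$$
A face is *odd* if its boundary is odd, in which case the boundary contains an odd cycle. A *corner* is a pair of consecutive edges on a face. It is *smooth* if some tight cycle contains both edges, and *rough* otherwise.

**Lemma 4.** *In such a network one can designate some faces as* lenses *and $p\ge1$ other faces as* rich*, and choose a set $\mathcal L_0$ of tight cycles, so that the following hold.*

*(a) The boundary of a rich face contains a tight cycle. The boundary of a lens is an even cycle formed by two equally long arcs of tight cycles. The common ends of these arcs, the* tips*, have degree at least three.*

*(b) $|\mathcal L_0|\le\min\{2p,\ \frac32p+o\}$, where $o$ is the number of odd faces that are not rich.*

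*(c) The faces other than lenses have at most $6p$ rough corners in total.*

*(d) A vector $z$ is a flex provided that $\ell_C(z)=0$ for all $C\in\mathcal L_0$ and that, on each lens $f$, it is a wave for the distance along the boundary from a tip. The condition on $f$ amounts to at most $c(f)$ homogeneous linear equations.*

**Proof.** *Uncrossing.* Call a set $S$ of faces odd if it contains an odd number of odd faces. Its boundary $\partial S$ is then odd and has all degrees even. So $\partial S$ has length at least $1$, with equality only if it is a tight cycle. Two tight cycles *cross* if each side of one shares a face with each side of the other. Let $\mathcal L$ be a maximal family of pairwise noncrossing tight cycles.

Suppose a tight cycle $\partial S$ crosses $\partial S'\in\mathcal L$. After complementing $S'$ if necessary, $S\cap S'$ and $S\cup S'$ are odd. The edge incidence vectors satisfy
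$$\chi^{\partial S}+\chi^{\partial S'}\ge\chi^{\partial(S\cap S')}+\chi^{\partial(S\cup S')}.$$
Since lengths are positive, equality holds and both boundaries on the right are tight cycles. A cycle that crosses neither $\partial S$ nor $\partial S'$ crosses neither of these. So each of them crosses fewer members of $\mathcal L$ than $\partial S$ does. By induction, $\mathcal L$ spans the incidence vectors of all tight cycles. In particular, it covers every edge.

*Classifying faces.* Represent $\mathcal L$ in the usual way by a tree. Its edges are the members of $\mathcal L$, the faces are placed at its nodes, and each cycle separates the faces as its tree edge does. At a node of degree $\delta$, the incident cycles bound $\delta$ discs with disjoint interiors, and the faces at the node are those outside all the discs. Each boundary edge of such a face $f$ lies on exactly one of the discs. If these edges lie on at most two discs, then $f$ is a component of the complement of those discs. There are four cases.

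1. One disc is involved. Then $\delta=1$ and $f$ is the only face at the node. We call $f$ rich.
2. Two discs are involved, and their cycles share at most one vertex. Then $\delta=2$ and $f$ is the only face at the node. We call $f$ rich.
3. Two discs are involved, and their cycles share at least two vertices. Then $f$ is bounded by one arc of each cycle, and the ends of these arcs have degree at least three. If the arcs had different parities, Lemma 2(a) would make the boundary of $f$ tight. This boundary would belong to $\mathcal L$ by maximality, forcing $\delta=1$. So the arcs have the same parity, and hence the same length. We call $f$ a lens.
4. At least three discs are involved. We call $f$ exceptional.

This proves (a).

*Proof of (d).* Suppress the nodes of degree two at which all faces are lenses. Let $\mathcal L_0$ contain one cycle from each edge of the resulting tree. By Lemma 3, a wave gives the same value to both arcs of a lens. Hence $\ell_C(z)=\ell_{C'}(z)$ for the two cycles at a suppressed node. So $\ell_C(z)=0$ on all of $\mathcal L$, and $z$ is a flex.

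If the arcs of a lens $f$ have $i\ge j$ edges, the waves on its $i+j$ vertices have dimension at least $i+1$, again by Lemma 3. Their codimension is therefore at most $j-1\le c(f)$.

*Proof of (b).* The tree has at most $p$ leaves, so
$$\sum_{\text{nodes with }\delta\ge3}(\delta-2)\le p.\tag{3}$$
Let $n_3$ and $n_4$ count the nodes of degree three and of degree at least four. Then $|\mathcal L_0|<p+n_3+n_4$ and $n_3+2n_4\le p$. Each disc contains an odd number of odd faces, and the total number of odd faces is even. So a node of degree three carries an odd face, and $n_3\le o$. Both bounds follow.

*Proof of (c).* A rough corner occurs only where a face boundary passes from one disc to another. In case 2 this happens at most twice.

At a node with $e\ge1$ exceptional faces, put a point in each of them and in each disc. Draw one edge across each maximal run of the boundary of such a face along a disc. This gives a plane bipartite multigraph with $s\ge3e$ edges. By maximality of the runs, two parallel edges have a further run on each side, so no face of this multigraph has two sides only. Hence $s\le2(\delta+e)-4$, which gives $s\le6(\delta-2)$.

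The sum in (3) is less than the number of leaves. The total is therefore at most six for each rich face. ∎

**Theorem 1.** *Let $G$ be a planar graph with at least one edge, and let $x$ be any BFS of ELP on $G$.*

*(a) If $G$ has no triangle, then $x$ has an active edge or a coordinate equal to $1$. In particular, planar graphs satisfy the active edge hypothesis.*

*(b) Some coordinate of $x$ is at least $\frac23$.*

*(c) Some coordinate of $x$ equals $1$, or some edge has $x_i+x_j\ge\frac54$.*

**Proof.** Suppose one of the assertions fails. Lemma 1 gives a rigid planar network $N$, which we take to be reduced.

We claim that every odd cycle of $N$ has at least five edges. This is immediate if (a) or (c) fails. If (b) fails, all coordinates lie strictly between $\frac13$ and $\frac23$, so $|h_v|<\frac16$ for all $v$. A vertex $v$ contributes $0$ or $\pm2h_v$ to the length of a cycle, so an odd cycle needs at least four contributing vertices. In an odd cycle with four edges, the number of even edges is odd, so the product of the eight signs is $-1$. Some vertex then has two opposite signs and contributes $0$. The claim follows.

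Thus every rich face and every odd face has charge at least $\frac32$. The system in Lemma 4(d) has at most
$$\sum_{f\text{ a lens}}c(f)+\tfrac32p+o\le\sum_fc(f)\le|V(N)|-2$$
equations. It has a nonzero solution, contradicting rigidity. ∎

The constant $\frac23$ is attained by the BFS $x\equiv\frac23$ on $K_4$.

To see that $\frac54$ is best possible, take vertices $v_i,q_i,c_i,r_i,w_i$ for $i\in\mathbb Z_4$. Add the edges $v_1v_3$ and $v_2v_4$, join $q_i$ to $v_i,v_{i+1},c_i,c_{i+1}$, and add the paths $c_ir_iw_iv_i$. This graph is planar. Indeed, the $v_i$ and $q_i$ form a subdivided $K_4$, the path $q_{i-1}c_iq_i$ can be drawn beside $q_{i-1}v_iq_i$, and $r_i,w_i$ go between these two paths.

Let $x=\frac34$ on the $q_i$ and $r_i$, and $x=\frac12$ elsewhere. Every edge sum is $1$ or $\frac54$. The vertices of value $\frac12$ induce a forest, and no other vertex has two neighbours in one of its components. So every cycle has at least two vertices of value $\frac34$, and $x$ is feasible. The following cycles are tight:
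$$(q,c_i,r_i,w_i,v_i)\ \text{ for } q\in\{q_{i-1},q_i\},\qquad (v_{i-1},q_{i-1},u,q_i,v_{i+1})\ \text{ for } u\in\{v_i,c_i\}.$$
Consider a vector orthogonal to all tight constraints. By the first family it has a common value $t$ on the $q_i$. By the second family and the active edges, it has value $-2t$ on the $v_i$ and $c_i$. The active edge $v_1v_3$ gives $t=0$, and the values on $w_i$ and $r_i$ then vanish too. Hence $x$ is a BFS.

## 3 Extension to Minor-Closed Classes

We first record the obstruction.

**Lemma 5.** *For $j\ge1$, the unique optimal solution of ELP on $M_{2j}$ is $x\equiv\frac{j+1}{2j+1}$.*

**Proof.** The rim has $4j$ vertices. An odd cycle uses an odd number of diagonals, and hence at least $2j$ rim edges. So the given vector is feasible. Any $2j+1$ consecutive rim vertices form a cycle. Summing these $4j$ inequalities shows that the vector is optimal and that all of them are tight at any optimum. Thus $x_i=x_{i+2j+1}$ for all $i$. Since $\gcd(2j+1,4j)=1$, every optimum is constant. ∎

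For $j\ge2$ these graphs are triangle-free and violate the active edge hypothesis. The smallest has eight vertices. They embed in the torus and in the projective plane, so Theorem 1 extends to no closed surface other than the sphere.

**Excluding a Möbius ladder:** The *ladder* $L_m$ is the $2\times m$ grid. A graph is *almost 4-connected* if it is simple and 3-connected, has at least five vertices, and has no separation of order three with at least two vertices strictly on each side. We use two published results.

- **Norin and Thomas [14, (1.2)].** Let $J$ be almost 4-connected, triangle-free and planar. Let $H$ be almost 4-connected and nonplanar, and suppose it contains a subdivision of $J$. Then $H$ has a minor $J+uv$ with $u,v$ on no common face, or a minor $J+u_1v_1+u_2v_2$ with distinct $u_1,u_2,v_1,v_2$ in this order on a face.
- **Huynh et al. [11, Theorem 1].** For every $m$ there is a $d$ such that every graph with no $L_m$ minor has a $d$-colouring in which each connected subgraph without a cutvertex has a colour occurring exactly once. We call such a colouring *centred*.

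The last step of the next proof, from a prism to a Möbius ladder, follows [14]; see also [7].

**Lemma 6.** *For every $k\ge3$ there is an $m$ such that every almost 4-connected nonplanar graph with an $L_m$ minor has an $M_k$ minor.*

**Proof.** Put $q=4k+4$ and $m=(6q^2+2)q$. Since $L_m$ has maximum degree three, the graph contains a subdivision of it. Divide this into consecutive disjoint sections of $q$ rungs. Let $A$ and $A'$ be the first and last sections. By the connectivity assumption there are four disjoint $A$–$A'$ paths.

If some middle section meets at most two of these paths, call it $L$. Otherwise each middle section contains a path that joins two of the four and has its interior off all four. At least $q^2$ of these connections join the same pair. By the Erdős–Szekeres theorem, $q$ of them occur in the same order or in opposite orders along the two paths. Opposite orders give $M_q$, once the two paths are joined through $A$ and $A'$. The same order gives a ladder with $q$ rungs, which we call $L$.

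In both cases, two disjoint $A$–$A'$ paths avoid $L$. Also, the two left corners of $L$ are joined to $A$ by disjoint paths that otherwise avoid $L$, and likewise the right corners to $A'$. Delete all vertices of $L$ except its corners. As $A$ and $A'$ are 2-connected, no single vertex separates the left corners from the right ones. By Menger's theorem, $L$ extends to a subdivision of $M_q$ or of the prism with rungs $a_ib_i$, $i\in\mathbb Z_q$.

In the latter case, apply the Norin–Thomas theorem to the prism. Some $k$ consecutive rungs avoid the ends of the new edges. It suffices to find two disjoint paths through the remaining ladder that exchange its two sides. Up to symmetry there are three cases.

- For the two diagonals of a square, use those diagonals.
- For an edge $a_ib_j$ with $j\ge i+2$, cross over by $a_ib_j$ and by $b_{i+1}a_{i+1}$.
- For edges $a_ia_j$ and $a_{i'}a_{j'}$ with $i<i'<j<j'$, cross over by $a_ia_jb_j$ and by $b_{i'}a_{i'}a_{j'}$. ∎

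In a tree decomposition, the *adhesion sets* are the intersections of adjacent bags. The *torso* at a node is obtained from the subgraph induced by its bag by making its adhesion sets into cliques. The splitting below is a simple form of Grohe's decomposition [9].

**Lemma 7.** *For every $k\ge3$ there is a $d$ such that every graph with no $M_k$ minor has a tree decomposition with adhesion sets of size at most three, in which each node has one of the following types.*

*Type I: the torso has a plane drawing in which every triangle bounds a face, and the adhesion sets at the node are distinct.*

*Type II: the torso has a centred $d$-colouring.*

**Proof.** We may assume the graph is simple. Call a proper separation of order at most three *usable* if both sides, with the separator made a clique, are minors of the graph. If there is one, decompose these two smaller graphs inductively and join two bags containing the separator. The torsos do not change.

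A proper separation of minimum order is usable if that order is at most two. So is a separation along a triangle. In a 3-connected graph, so is a separation of order three with at least two vertices strictly on each side. Indeed, each side contains a cycle, because a forest with two vertices of degree at least three has at least four leaves. Three disjoint paths from this cycle to the separator then provide the triangle.

We end with torsos that have no $M_k$ minor and either have at most four vertices or are almost 4-connected with no separating triangle. The small torsos are of type II if $d\ge4$. The nonplanar ones are of type II for a suitable $d$, by Lemma 6 and [11]. In the others, every triangle bounds a face.

If several neighbours of such a node share an adhesion set $S$, attach them to it through one new node with bag $S$. The new node is of type II. ∎

**Lobes and routes:** For the next three lemmas, $N$ is a reduced rigid network with no $M_k$ minor, all of whose edges have length at most $\eta$.

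Root a decomposition given by Lemma 7. Let $U_t$ be the union of the bags at or below a node $t$. Choose $t$ farthest from the root such that $N[U_t]$ has an odd cycle. Write $U=U_t$, let $B$ be the bag of $t$ and $T$ its torso, and let $X$ be the adhesion set shared with its parent. At the root, $X=\emptyset$.

For a child $t'$ of $t$, the edges of $N[U_{t'}]$ with an end outside $B$ form a *lobe*. The vertices of the lobe that lie in $B$ are its *terminals*; there are at most three. A *route* is an arc of a tight cycle that lies in the lobe, joins two terminals, and has no terminal in its interior.

Since $N[U_{t'}]$ has no odd cycle, every tight cycle through a nonterminal vertex passes that vertex along a route. A nonempty lobe is thus the union of its routes, and it is connected. By Lemma 2(a), routes are shortest paths in their lobe.

**Lemma 8.** *Every route has at most ten edges.*

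**Proof.** Switch the lobe $H$ so that its edges are even. Since there are at most three terminals, we can choose real numbers $r_a$ such that every $a$–$b$ route has length $r_a+r_b$.

On an $a$–$b$ route put $\pi_v=\operatorname{dist}_H(a,v)-r_a$. The route is rising, and exchanging $a$ and $b$ negates $\pi$. Any two routes have a common end, so $|\pi_v|$ does not depend on the route through $v$.

Let $\varphi$ be $0$ on the at most six numbers $h_a\pm r_a$, and $1$ elsewhere. Then
$$z_v=\varphi(h_v+\pi_v)+\varphi(h_v-\pi_v)$$
is well defined on $H$. On each route it is a wave, with $\psi(s)=-\varphi(-s)$, and both $z$ and $\mu$ vanish at the terminals. By Lemma 3, its extension by zero is a flex. Hence $z=0$.

It follows that each of $\xi$ and $\zeta$ takes at most six values on a route. Both are monotone, and every edge increases one of them. ∎

**Lemma 9.** *If $t$ is of type I, then $\eta>10^{-5}$.*

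**Proof.** Suppose $\eta\le10^{-5}$. We construct a plane network $N'$, find a flex of it, and extend this flex to $N$.

*Construction.* Call an arc of a tight cycle an *outer route* if its ends are distinct vertices of $X$ and its interior is nonempty and outside $U$. By Lemma 2(a), outer routes with the same ends and parity have the same length.

Start with $N[B]$. For each lobe, and each pair of its terminals joined by a route, add one *link*. For each pair in $X$, and each parity that occurs among its outer routes, add one *outer link*. There are at most six outer links.

A link is a path of one or two edges with the same ends $a,b$, parity and length $\lambda$ as the routes it represents. To construct it, switch one such route so that its edges are even. Then $|h_a-h_b|\le\lambda$. If equality holds, use one even edge. Otherwise use a new vertex $w$ with $h_w=(\lambda+h_a+h_b)/2$ and the forms $z_w-z_a$ and $z_w-z_b$. Then undo the switching.

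Discard isolated vertices, which can only lie in $X$, and call the result $N'$. Its odd cycles expand to odd closed walks of $N$, so it is a network. Every tight cycle of $N$ with at least two vertices in $B$ becomes a tight cycle of $N'$, and these cycles cover $N'$. All other tight cycles of $N$ meet $U$ only in $X$.

Draw the edges and links of $N'$ alongside the edges of $T$. The links belonging to an adhesion set of size three go inside its triangular face. Those belonging to an adhesion set of size two go next to each other. Any two links of a lobe then form a corner, which we call a corner of the lobe. If a lobe has three links, they bound a face. The outer links all lie in one face of the rest of the drawing.

*Counting.* Apply Lemma 4 to $N'$. Call a lobe *bad* if one of its corners is rough and lies on a face other than a lens. There are at most $6p$ bad lobes.

Impose the conditions of Lemma 4(d). Also require $z=0$ on $X$, on the outer links, and on the links of bad lobes. Apart from the lens conditions, there are at most
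$$2p+9+36p\le47p$$
equations.

Call a face *long* if it is incident with no edge of an outer link and its boundary contains an odd cycle. All but at most twelve rich faces are long.

There is also at least one long face. An odd cycle of $N[U]$ gives an odd closed walk of $N'$ that uses no outer link, because the links of each lobe connect its terminals with the correct parities. This walk contains an odd cycle. One side of that cycle has no outer link, and an odd face on that side is long.

So there are at least $\max\{1,p-12\}\ge p/13$ long faces, and none is a lens. By Lemma 8, their edges have length at most $10\eta$. Each therefore has charge at least $1/(20\eta)-1\ge4999$, and their total charge exceeds $47p$. By (2), our system has a nonzero solution $z$.

*Extension.* Keep $z$ on $B$, and put $z=0$ on $X$ and outside $U$. We extend $z$ to each lobe $H$ so that every route has the same value of $\ell$ as its link. On a bad lobe we use $0$.

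Suppose all corners of $H$ are smooth. This includes the case of a single link. Then routes with different pairs of ends have disjoint interiors. Otherwise, an $a$–$b$ route and an $a$–$c$ route would give a walk from $b$ to $c$ that has the parity of the two links together but is shorter. Substituting it into a tight cycle through that corner would give an odd closed walk of $N$ shorter than $1$.

We may therefore treat each link separately. By Lemma 3, $z$ is a wave on the link for the distance from an end $a$. Use the same functions $\varphi,\psi$ on all routes of that link, with $\pi=\operatorname{dist}_H(a,\cdot)$. The values of $z$ and $\mu$ at the ends are unchanged, so Lemma 3 gives what we need.

In the remaining case, $H$ has a rough corner on a lens. This corner is at a tip $a$. The middle vertex of a link has degree two and is not a tip. Hence all links of $H$ lie on the lens and are rising for the distance from $a$ along its boundary. On the terminals this distance equals $\operatorname{dist}_H(a,\cdot)$, so all routes of $H$ are rising for $\pi=\operatorname{dist}_H(a,\cdot)$. We define $z$ on $H$ by (1), using the functions $\varphi,\psi$ of the lens. Lemma 3 again applies.

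The extended vector is a flex of $N$, so it is $0$. The original $z$ then vanishes on $B$ and gives every link the value $0$. Hence it also vanishes at the middle vertices of links. This is a contradiction. ∎

For a node of type II we argue by induction on the number of colours. For a nonempty vertex set $Y$, a *$(Y,\rho)$-region* is a component of the subgraph of $N$ induced by the vertices at distance more than $\rho$ from $Y$.

**Lemma 10.** *There are numbers $K(j,w)$, depending only on $j\ge0$ and $w\ge1$, with the following property. Suppose $t$ is of type II, and fix a centred colouring of $T$. Let $1\le|Y|\le w$, $\rho\ge\eta$ and $K(j,w)\rho\le\frac1{30}$. Let $D\subseteq U$ be a $(Y,\rho)$-region such that at most $j$ colours occur on $D\cap B$. Then every vertex of $D$ is within distance $K(j,w)\rho$ of $Y$.*

**Proof.** If $j=0$, every vertex of $D$ lies on a route whose ends are outside $D$. By Lemma 8 we may take $K(0,w)=11$.

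For $j\ge1$ put
$$K'=K(j-1,w+2),\qquad \Lambda=300K',\qquad K(j,w)=\Lambda^{w^2}.$$
Choose $r=\rho\Lambda^i$ with $0\le i<w^2$ so that no distance between vertices of $Y$ lies in $(r,\Lambda r]$. Being within distance $r$ is then an equivalence relation on $Y$. Put $R=\Lambda r/3=100K'r$. Note that $1100r\le R\le\frac1{90}$. Call a vertex *deep* if its distance from $Y$ exceeds $10r$.

*Claim. If $u\in D$ is deep, every component $W$ of $D-u$ has a vertex at distance more than $R$ from $Y$.*

Suppose not. Let $A$ be the set of neighbours of $W$ outside $D$; they are within $\rho$ of $Y$. Put $W^+=W\cup A\cup\{u\}$. The vertices of $Y$ nearest to two adjacent vertices of $W^+$ are at most $2R+3\eta\le\Lambda r$ apart, so they are equivalent. As $W^+$ is connected, there is a $y\in Y$ such that $W^+$ lies within $R+2r$ of $y$ and $A$ lies within $2r$ of $y$.

By Lemma 2(b), we can switch the ball of radius $R+2r$ about $y$ so that its edges are even. Of the two ways to do so, choose one with $h_y\ge h_u$.

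No tight cycle is contained in $W^+$. So tight cycles pass through $W$ along arcs with interior in $W$ and distinct ends in $A\cup\{u\}$. Such an arc has length at most $\frac12$. Otherwise it would have an initial segment of length in $(\frac12-\eta,\frac12]$, which is a shortest path by Lemma 2(a) and cannot fit in the ball. Hence these arcs are shortest paths.

The arcs with both ends in $A$ stay within $4r$ of $y$. The others run from $u$ to $A$ and are rising for $\pi=\operatorname{dist}(u,\cdot)$. There is at least one of the second kind, because $u$ has a neighbour in $W$.

We have $\xi_y-\xi_u\ge\operatorname{dist}(u,y)>10r$. At a vertex within $4r$ of $y$, each of $\pi$ and $h$ differs by at most $4r$ from its value at $y$. So $\xi>\xi_u+2r$ at every such vertex.

On an arc from $u$ to $A$, let $v$ be the first vertex with $\xi_v>\xi_u$. Then $\xi_v\le\xi_u+2r$, so $v\in W$. Take the wave in which $\psi=0$ and $\varphi$ is the indicator function of the number $\xi_v$. Both $z$ and $\mu$ vanish at $u$ and at all vertices within $4r$ of $y$. By Lemma 3, the vector that equals $z$ on $W$ and $0$ elsewhere is a flex. It is nonzero at $v$, contradicting rigidity. The claim is proved.

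Now suppose $D$ has a vertex at distance more than $K(j,w)\rho\ge R$ from $Y$. If $D$ has no deep cutvertex, put $W=D$ and take any $u\in Y$. Otherwise choose a deep cutvertex $u$ and a component $W$ of $D-u$ with $|W|$ smallest. In both cases $W$ contains no deep cutvertex of $D$. It does contain a vertex $q$ at distance more than $R$ from $Y$, by assumption or by the claim.

Follow a tight cycle from $q$ in both directions, as far as possible within length $R/2$. One of the two arcs, say $P$, avoids $u$. It is a shortest path of length more than $R/2-\eta$, and all its vertices are deep. So $P$ lies in $W$, contains no cutvertex of $D$, and lies in a single block $Q$ of $D$.

A connected subgraph of $N$ meets $B$ in a set that is empty or connected in $T$. Applying this to $Q$ and to its vertex-deleted subgraphs shows that $T[Q\cap B]$, if nonempty, is connected and has no cutvertex. Let $b$ be a vertex whose colour occurs exactly once in it. If $Q\cap B$ is empty, put $b=u$. At most $j-1$ colours occur on $(Q-b)\cap B$.

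The path $P$ has three vertices at pairwise distances more than $R/5$. One of them, $q'$, is therefore farther than $R/10$ from $Y'=Y\cup\{u,b\}$. Let $D'$ be the $(Y',10r)$-region containing $q'$. It lies in $W$ and consists of deep vertices. So it contains no cutvertex of $D$, and it lies in $Q-b$. By induction, $q'$ is within $10K'r=R/10$ of $Y'$. This is a contradiction. ∎

**Theorem 2.** *For every $k\ge3$ there is an $\varepsilon_k>0$ with the following property. If $G$ has at least one edge and no $M_k$ minor, then every BFS of ELP on $G$ has a coordinate equal to $1$ or an edge with $x_i+x_j\ge1+\varepsilon_k$.*

**Proof.** Take $d$ from Lemma 7, put $K=K(d,3)$, and let
$$\varepsilon_k=\eta=\min\{10^{-5},\ 1/(30K)\}.$$
By Lemma 1, a counterexample gives a reduced rigid network with no $M_k$ minor and all edge lengths at most $\eta$. By Lemma 9, the node $t$ is of type II.

Let $Y=X$ if $X$ is nonempty. Otherwise $U=V(N)$, and we let $Y$ consist of any one vertex. Every $(Y,\eta)$-region that meets $U$ lies in $U$. By Lemma 10, all of $U$ is within $K\eta$ of $Y$.

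Consider an odd cycle of $N[U]$. The vertices of $Y$ nearest to two consecutive vertices of the cycle are at most $(2K+1)\eta$ apart. Since $|Y|\le3$, the whole cycle is within $7K\eta<\frac14$ of one vertex of $Y$. This contradicts Lemma 2(b). ∎

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class, and consider its members with at least one edge. The following are equivalent.*

1. *Some Möbius ladder is not in $\mathcal G$.*
2. *For some $\varepsilon>0$, every BFS on every member has a coordinate equal to $1$ or an edge with $x_i+x_j\ge1+\varepsilon$.*
3. *For some $\varepsilon>0$, every member satisfies the active edge hypothesis with $1+\varepsilon$ in place of $\frac43$.*
4. *For some $\varepsilon>0$, every optimal BFS on every member has a coordinate of value at least $\frac12+\varepsilon$.*

**Proof.** Since $M_k$ is a minor of $M_{k+1}$, Theorem 2 shows that (1) implies (2). Clearly (2) implies (3) and (4). If $\mathcal G$ contains all Möbius ladders, then Lemma 5 with $j\to\infty$ shows that both (3) and (4) fail. ∎

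## 4 Conclusion

The active edge hypothesis is true for planar graphs. Up to the value of its threshold, long Möbius ladders are the only reason it can fail on a minor-closed class.

Theorems 1 and 2 concern all basic solutions, so they also apply to weighted vertex cover. One may repeatedly solve ELP and move a vertex of largest value into the cover. This gives ratio $\frac32$ on planar graphs and $2/(1+\varepsilon_k)$ on graphs with no $M_k$ minor. These ratios do not improve on known algorithms; planar graphs, for example, admit an approximation scheme [2]. Our contribution is the description of the extreme points. Also, the active edge reduction of [10] adds edges and need not preserve planarity, so we do not claim that their algorithm succeeds on every planar input.

Our value of $\varepsilon_k$ is extremely small, while Lemma 5 shows only that it cannot exceed $1/(k-1)$. We do not know whether a bound of order $1/k$ holds.
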